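# SGD with Arbitrarily Small Noise and Learning Rate Can Converge to Sharp Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, stochastic gradient descent (SGD) is attracted to a local maximum only when the minibatch noise overwhelms the curvature. We ask whether this is still the worst case when the sampled Hessians do not commute. Fix the eigenvalues of the mean Hessian and a bound $\epsilon$ on the Hessian noise. For learning rates $\lambda$ below an explicit bound, we show that the infimum of the escape rate over all dimensions and data distributions is exactly
$$\tfrac12\ln\left[(1-\lambda h_*)^2-\lambda^2\epsilon^2\right],$$
where $h_*$ is the lowest eigenvalue that is followed by a spectral gap of at least $2\epsilon$. Eigenvalues below $h_*$ do not help, however negative they are. In particular, for any finite set of small learning rates and any $\epsilon>0$, SGD can converge from every initialization to a saddle at which every sample has curvature at most $-1+\epsilon$ along one common direction.

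## 1 Introduction

Ziyin, Li, Simon and Ueda (2022) showed that SGD on the loss $xw^2/2$ can converge to a local maximum. In their example, the sampled curvature $x$ takes two values of opposite sign, and the learning rate must exceed a threshold. They attribute the effect to a small signal-to-noise ratio. This suggests a safety rule: if the negative curvature is strong, the samples nearly agree and the learning rate is small, then SGD escapes.

The rule comes from a scalar calculation, in which the order of the samples is irrelevant. We therefore ask:

> *Given the eigenvalues of the Hessian and the size of the noise, is the two-point example the worst case for SGD in every dimension?*

We find that the two-point formula does give the exact worst case, but it must be evaluated at a different eigenvalue. Start from the most negative eigenvalue, move up through every spectral gap shorter than twice the noise, and evaluate the formula at the eigenvalue where this stops. That eigenvalue can be positive. Hence no learning rate and no noise level makes the safety rule true in all dimensions.

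Sec. 2 gives the definitions, Sec. 3 reviews earlier work, and Sec. 4 treats commuting Hessians. Sec. 5 states the main results, and Appendix A contains their full proofs.

## 2 Background

**Notation and Terminology.** The learning rate is $\lambda>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *sample* is whatever SGD draws in one step, and may be a whole minibatch.

**Definition 1.** A *problem* is a random real symmetric matrix $\hat H$ that takes finitely many values. Its sampled loss is $\hat L(w)=\frac12w^\top\hat Hw$, and its mean Hessian is $H=\mathbb E\hat H$. SGD is the iteration
$$w_t=A_tw_{t-1},\qquad A_t=I-\lambda\hat H_t,$$
where the $\hat H_t$ are independent copies of $\hat H$. We write $M_t=A_t\cdots A_1$.

Our assumptions will always make the $A_t$ positive definite, so no step overshoots.

**Definition 2.** The *escape rate* is the top Lyapunov exponent
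$$\gamma(\lambda)=\lim_{t\to\infty}\frac1t\mathbb E\ln\|M_t\|=\inf_{t\ge1}\frac1t\mathbb E\ln\|M_t\|.\tag{1}$$

The two expressions agree by subadditivity. Furstenberg and Kesten (1960) proved that $t^{-1}\ln\|M_t\|\to\gamma$ almost surely. Thus, if $\gamma<0$, SGD almost surely converges to $0$ from every initialization. If $\gamma>0$, it almost surely diverges from Lebesgue-almost every initialization (Oseledets, 1968).

**Definition 3.** Let $\Sigma=\{h_0<h_1<\dots<h_J\}$ and $\epsilon>0$. The class $\mathcal C(\Sigma,\epsilon)$ consists of all problems, in all finite dimensions, such that the set of eigenvalues of $H$ is $\Sigma$ and every sample satisfies $\|\hat H-H\|\le\epsilon$. Multiplicities are unrestricted.

Put $h_{J+1}=+\infty$. The *effective curvature* is $h_*=h_m$, where $m$ is the least index with $h_{m+1}-h_m\ge2\epsilon$.

## 3 Related Works

**Escaping Saddle Points.** Gradient descent avoids strict saddles from almost every initialization (Lee et al., 2016). The classical stochastic guarantees need noise that does not vanish at the saddle (Pemantle, 1990; Ge et al., 2015). For vanishing noise, Ziyin et al. (2023) identify the sign of $\gamma$ as the criterion for attraction. They solve the rank-one case, propose a diagonal approximation in general, and argue by expanding in $\lambda$ that a small learning rate restores the behavior of gradient descent. Our result shows that this cannot hold uniformly in the dimension. Chen et al. (2023) study attraction by strong noise in a diffusion model, and Chemnitz and Engel (2024) use $\gamma$ to characterize the minima that SGD can reach.

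**Stabilization by Perturbations.** Arnold, Crauel and Wihstutz (1983) stabilize any linear system of negative trace with sufficiently strong skew-symmetric noise. Weak perturbations can also lower growth rates if they are coordinated in time, by turning an expanding direction into a contracting one. This is the Mañé–Bochi mechanism (Bochi and Viana, 2005).

Two results of this kind are closest to ours. Bochi and Morris (2015) determine how far perturbations can lower the growth rate of a freely chosen product, in terms of the first index of domination. Eden, Kalantarov and Zelik (2013) obtain super-exponential decay for parabolic equations when all spectral gaps are shorter than twice the perturbation. Their time-periodic perturbation equalizes two neighboring eigenvalues and then performs a quarter turn.

We borrow this equalize-and-turn idea, as well as the classical invariant cone at a gap of twice the perturbation. The new difficulty is that SGD allows no coordination in time. Its perturbations are independent, identically distributed, symmetric and of mean zero.

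**Products of Independent Matrices.** In fixed dimension, the Lyapunov exponents depend continuously on a compactly supported law of invertible matrices (Bocker and Viana, 2017; Avila, Eskin and Viana, 2023). Corollary 1 shows that there is no dimension-free modulus of continuity, even at deterministic, well-conditioned, positive definite matrices.

For positive definite factors, Lemm and Sutter (2020) bound $\gamma$ from below by the top eigenvalue of $\mathbb E\ln A_t$, up to an error, under additional hypotheses. In Corollary 1, this eigenvalue is at least $\ln(1+\lambda-\lambda\epsilon)$, while $\gamma<\ln(1-\lambda)$. Some additional hypothesis is therefore necessary, even for almost commuting independent factors.

## 4 A Warm-up Example

Let the scalar curvature be $h\pm\epsilon$ with equal probability, and let $\lambda(h+\epsilon)<1$. The escape rate is
$$\phi_\lambda(h):=\tfrac12\ln\left[(1-\lambda h)^2-\lambda^2\epsilon^2\right].\tag{2}$$
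The example of Ziyin et al. (2022) has $h=a/2<0$ and $\epsilon=1-a/2$. For these values, $\phi_\lambda(h)<0$ is their condition $\lambda>a/(a-1)$.

Extra dimensions change nothing as long as the samples commute.

**Proposition 1.** *Let $\lambda(h_J+\epsilon)<1$. Among the problems in $\mathcal C(\Sigma,\epsilon)$ whose samples commute, the smallest escape rate is $\phi_\lambda(h_0)$. It is attained by $\hat H=H\pm\epsilon I$ with equal probability.*

*Proof.* The samples have a common eigenvector $u$ with $Hu=h_0u$. Each step multiplies $u$ by $1-\lambda h_0-\lambda z$, where $|z|\le\epsilon$ and $\mathbb Ez=0$. The logarithm of this factor is concave in $z$, so it lies above its chord on $[-\epsilon,\epsilon]$. Taking expectations gives $\gamma\ge\phi_\lambda(h_0)$. For $\hat H=H\pm\epsilon I$, the vector $u$ has the largest multiplier at every step, so equality holds. $\square$

The most negative eigenvalue thus decides the commuting case. The same eigenvalue governs the mean iterate of every problem, because $\mathbb Ew_t=(I-\lambda H)^tw_0$.

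## 5 Main Results

We show that (1) SGD may ignore every eigenvalue below $h_*$, (2) a gap of $2\epsilon$ stops this effect in every dimension, and (3) the two bounds match.

### 5.1 SGD May Ignore Negative Curvature

**Proposition 2.** *Let $\Lambda$ be a finite set of learning rates, each satisfying $\lambda(h_J+\epsilon)<1$, and let $\tau>0$. There is a single problem in $\mathcal C(\Sigma,\epsilon)$ such that*
$$\gamma(\lambda)\le\phi_\lambda(h_*)+\tau\qquad\text{for all }\lambda\in\Lambda.$$

*Proof Sketch.* We add the eigenvalues below $h_*$ one at a time. To add one, we tensor the parameter space with many planes and lower the curvature along a single product vector $\Omega$. Rare samples switch off this extra curvature and apply a small symmetric perturbation to one randomly chosen plane.

Among many planes, a long time interval is very likely to contain one whose perturbations compose to an exact quarter turn. Inner products multiply over tensor factors, so this one plane makes the whole overlap with $\Omega$ vanish. Different planes do this for different intervals, and no coordination in time is needed. As a result, growth due to the new eigenvalue cannot be carried across a long run of the rare samples. The full proof is in Secs. A.1–A.3. $\square$

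**Corollary 1.** *Let $\Lambda\subset(0,1/2]$ be finite and let $0<\epsilon<1$. There are a problem with $\|H\|=1$ and a unit vector $u$ such that every sample satisfies*
$$\|\hat H-H\|\le\epsilon,\qquad u^\top\hat Hu\le-1+\epsilon,$$
*and yet $\gamma(\lambda)<\ln(1-\lambda)$ for every $\lambda\in\Lambda$. At each of these learning rates, almost surely,*
$$|w_t|=o\big((1-\lambda)^t\big)\qquad\text{for every }w_0.$$

*Proof.* Let $\Sigma$ run from $-1$ to $1$ with gaps shorter than $2\epsilon$. Then $h_*=1$ and $\phi_\lambda(1)<\ln(1-\lambda)$. Apply Proposition 2 with $\tau$ small, and let $u$ be an eigenvector of $H$ for $-1$. $\square$

Gradient descent on any one of these samples escapes exponentially fast from almost every initialization, and so does gradient descent on any average of them. Independent sampling instead converges to the saddle, faster than gradient descent converges to the minimum of $|w|^2/2$.

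**Remark.** All probabilities in the construction can be taken rational, so it describes uniform sampling from a finite data set. By (1), $\gamma$ is an infimum of continuous functions. Attraction therefore survives sufficiently small changes to the samples and the learning rates.

The losses can also be changed outside a ball, for example to make them bounded below. Since $\sup_t\|M_t\|<\infty$ almost surely, SGD then converges to the saddle with probability tending to $1$ as $w_0\to0$.

### 5.2 A Gap of Twice the Noise Protects SGD

**Proposition 3.** *Let $\lambda(h_J+20\epsilon)\le1$. Every problem in $\mathcal C(\Sigma,\epsilon)$ satisfies*
$$\mathbb E\ln\|M_t\|\ge t\,\phi_\lambda(h_*)\qquad\text{for all }t\ge1.$$

*Proof Sketch.* The gap keeps the image of the eigenspaces up to $h_*$ inside a cone. We follow the volume of this image. Noise within these eigenspaces costs at most as much as in the two-point example. Noise across the gap uses part of the same budget $\epsilon$, and we show that it costs less than the noise it displaces. The full proof is in Sec. A.4. $\square$

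### 5.3 The Worst-Case Phase Diagram

Propositions 2 and 3 together answer the question in the introduction.

**Theorem 1.** *If $\lambda(h_J+20\epsilon)\le1$, then*
$$\inf_{\mathcal C(\Sigma,\epsilon)}\gamma(\lambda)=\tfrac12\ln\left[(1-\lambda h_*)^2-\lambda^2\epsilon^2\right].$$

The sign of the right-hand side gives three phases.

**Corollary 2.** *Let $\lambda(h_J+20\epsilon)\le1$. Whether $\mathcal C(\Sigma,\epsilon)$ contains a problem with $\gamma(\lambda)<0$ is decided as follows.*

| Effective curvature | An attracting problem exists |
|---|---|
| $h_*\ge0$ | for every such $\lambda$ |
| $-\epsilon<h_*<0$ | exactly when $\lambda>-2h_*/(\epsilon^2-h_*^2)$ |
| $h_*\le-\epsilon$ | for no such $\lambda$ |

At a nondegenerate local maximum, $h_*\le h_J<0$. Attraction to a maximum therefore requires a learning rate above a dimension-free threshold, as in Ziyin et al. (2022). A saddle can lie in the first phase, where there is no threshold.

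The worst case is also discontinuous in the noise level. For $\Sigma=\{-1,1\}$ and $\lambda<1/21$, it equals $\frac12\ln(1+2\lambda)$ at $\epsilon=1$. Its limit as $\epsilon$ decreases to $1$ is $\frac12\ln(1-2\lambda)$.

## 6 Discussion

The most negative curvature, the smoothness constant and the noise level cannot by themselves guarantee that SGD escapes a saddle. A valid guarantee must use further information, such as a spectral gap, the dimension, or the structure of the noise. The rule fails even when all samples agree on a descent direction.

These are worst-case statements. The dimension of our construction is finite but far too large to simulate, and the samples are tuned to the prescribed learning rates. We do not claim that neural networks exhibit this behavior.

Three questions remain open. (1) What is the smallest dimension in which Corollary 1 holds? (2) Does it hold with a bounded number of distinct samples? (3) Does Theorem 1 extend to the whole range $\lambda(h_J+\epsilon)<1$? We have not optimized the constant $20$.

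## References

- L. Arnold, H. Crauel, V. Wihstutz (1983). Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21, 451–461.
- A. Avila, A. Eskin, M. Viana (2023). Continuity of the Lyapunov exponents of random matrix products. arXiv:2305.06009.
- J. Bochi, I. D. Morris (2015). Continuity properties of the lower spectral radius. arXiv:1309.0319.
- J. Bochi, M. Viana (2005). The Lyapunov exponents of generic volume-preserving and symplectic maps. *Ann. of Math.* 161.
- C. Bocker, M. Viana (2017). Continuity of Lyapunov exponents for random 2D matrices. arXiv:1012.0872.
- D. Chemnitz, M. Engel (2024). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.
- A. Eden, V. Kalantarov, S. Zelik (2013). Counterexamples to the regularity of Mañé projections and global attractors. arXiv:1108.0217.
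- H. Furstenberg, H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.
- R. Ge, F. Huang, C. Jin, Y. Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht (2016). Gradient descent converges to minimizers. arXiv:1602.04915.
- M. Lemm, D. Sutter (2020). Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities. arXiv:2001.09115.
- V. I. Oseledets (1968). A multiplicative ergodic theorem. *Trans. Moscow Math. Soc.* 19.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- L. Ziyin, B. Li, T. Galanti, M. Ueda (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
- L. Ziyin, B. Li, J. Simon, M. Ueda (2022). SGD with a constant large learning rate can converge to local maxima. *ICLR*; arXiv:2107.11774.

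## A Delayed Proofs

### A.1 Two Elementary Lemmas

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Lemma 1.** *For every $\kappa>0$, there are symmetric $2\times2$ matrices $F_1,\dots,F_\ell$ of norm at most $\kappa$ such that*
$$(I+F_\ell)\cdots(I+F_1)e_1=e_2.$$

*Proof.* Take $\ell\ge\pi/(2\kappa)$ and put $u_k=(\cos\frac{k\pi}{2\ell},\sin\frac{k\pi}{2\ell})$. Some reflection of the plane sends $u_{k-1}$ to the unit vector in the direction $u_k-u_{k-1}$. Let $F_k$ be this reflection multiplied by $|u_k-u_{k-1}|$. Then $F_k$ is symmetric, $\|F_k\|\le\pi/(2\ell)$, and $(I+F_k)u_{k-1}=u_k$. $\square$

For $n\ge2$, define a distribution on the *addresses* $1,\dots,n$ by
$$p_i=\frac1{i(i+1)}\quad(i<n),\qquad p_n=\frac1n.$$
A *label* consists of an address with this distribution and an independent, uniformly chosen letter from an alphabet of size $\alpha$. In a sequence of labels, address $i$ *spells* a word $W$ if the complete list of letters with address $i$, read in order, is $W$.

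**Lemma 2.** *Let $W$ have length $\ell$, and put $\beta=e^{-1}(6\alpha)^{-\ell}/\ell!$. Let $r\ge1$ and $2\sqrt r<n$. Among $r$ independent labels, the probability that no address spells $W$ is at most*
$$f(r):=e\sqrt r\,(1-\beta)^{\lfloor\sqrt r\rfloor}.$$

*Proof.* We use the standard Poissonization argument. First draw a Poisson number of labels with mean $r$. The words at different addresses are then independent, and address $i$ spells $W$ with probability
$$e^{-rp_i}\frac{(rp_i)^\ell}{\ell!\,\alpha^\ell}.$$
There are at least $\lfloor\sqrt r\rfloor$ integers $i\in[\sqrt r,2\sqrt r]$. Each satisfies $1/6\le rp_i\le1$, so each spells $W$ with probability at least $\beta$. Hence the failure probability is at most $(1-\beta)^{\lfloor\sqrt r\rfloor}$.

Now condition on drawing exactly $r$ labels. This event has probability $e^{-r}r^r/r!\ge1/(e\sqrt r)$. $\square$

The function $f$ does not depend on $n$, and $\sum_r rf(r)<\infty$.

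### A.2 Adding One Eigenvalue

**Lemma 3.** *Let $\hat H\in\mathcal C(\Sigma,\epsilon)$ have escape rate $\gamma$, and put $h=\min\Sigma$. Let $\Lambda$ be a finite set of learning rates with $\lambda(\max\Sigma+\epsilon)<1$. For all $0<\delta<2\epsilon$ and $\tau>0$, there is a problem $\hat H'\in\mathcal C(\Sigma\cup\{h-\delta\},\epsilon)$ whose escape rate satisfies*
$$\gamma'(\lambda)\le\gamma(\lambda)+\tau\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* The construction uses a probability $q\in(0,1/2)$ and positive integers $T,b,R,S$, where $S$ is a multiple of $RT$. They are chosen in Step 5. Put $N=bS$ and $n=3N$.

**Step 1: The samples.** Let $\hat H$ act on $V$, and let $u$ be a unit vector with $Hu=hu$. On $V\otimes(\mathbb R^2)^{\otimes n}$, define
$$\Omega=u\otimes e_1^{\otimes n},\qquad P=\Omega\Omega^\top,\qquad H'=H\otimes I-\delta P.$$
The eigenvalue $h$ of $H\otimes I$ is repeated, so the set of eigenvalues of $H'$ is $\Sigma\cup\{h-\delta\}$.

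For $\mu\in\Lambda$, define $D_\mu=I-\mu(H-\frac\delta2I)$ on $V$. Choose $\kappa>0$ such that
$$\kappa\|D_\mu\|/\mu\le\epsilon-\delta/2\qquad\text{for all }\mu\in\Lambda.$$
This is possible because $\delta<2\epsilon$. Take $F_1,\dots,F_\ell$ from Lemma 1, and let $F_k^{(i)}$ act as $F_k$ on the $i$-th plane and as the identity on the other planes.

The alphabet consists of the triples $(\sigma,\mu,k)\in\{\pm1\}\times\Lambda\times\{1,\dots,\ell\}$. It does not depend on $q$ or $n$. The new problem has three types of samples.

| Type | Probability | $\hat H'$ |
|---|---|---|
| ordinary | $1-2q$ | $\hat H\otimes I-\delta P$ |
| turning | $q$ | $(H-\frac\delta2I)\otimes I-\frac\sigma\mu D_\mu\otimes F_k^{(i)}$ |
| balancing | $q$ | $(H+\frac\delta2I)\otimes I-2\delta P$ |

An ordinary sample draws $\hat H$ from the old problem. A turning sample draws a label, with address $i$ and letter $(\sigma,\mu,k)$.

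The deviations $\hat H'-H'$ of the three types are
$$(\hat H-H)\otimes I,\qquad \delta(P-\tfrac12I)-\tfrac\sigma\mu D_\mu\otimes F_k^{(i)},\qquad-\delta(P-\tfrac12I).$$
They are symmetric, and they have norm at most $\epsilon$ because $\|P-\frac12I\|=\frac12$. Their overall mean is zero because $\sigma$ is an independent uniform sign. Thus $\hat H'$ belongs to the required class.

Fix $\lambda\in\Lambda$ and write
$$A_t'=I-\lambda\hat H_t'=B_t+c_tP,$$
where $c_t$ equals $\lambda\delta$, $0$ and $2\lambda\delta$ for the three types, respectively. Each $B_t$ is symmetric and lies within $\lambda\epsilon$ of $(I-\lambda H)\otimes I$. Since $\lambda(\max\Sigma+\epsilon)<1$, there is a constant $K>1$, independent of $q$, $n$ and $\lambda\in\Lambda$, such that
$$\|A_t'\|,\ \|B_t\|,\ \|B_t^{-1}\|,\ c_t\ \le K.\tag{3}$$

We use two properties of $B_t$:

- It acts as the identity on plane $i$, unless step $t$ is a turning step with address $i$.
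- At a turning step with address $i$ and letter $(+1,\lambda,k)$, it equals $D_\lambda\otimes(I+F_k^{(i)})$.

**Step 2: Cuts.** For an interval $\mathcal I$ of integer times, let $B_{\mathcal I}$ and $A'_{\mathcal I}$ be the products over $\mathcal I$, with later factors on the left. An empty product is the identity. Let $W_\lambda$ be the word
$$(+1,\lambda,1),\ (+1,\lambda,2),\ \dots,\ (+1,\lambda,\ell).$$

Suppose that some address $i$ spells $W_\lambda$ among the turning steps in $\mathcal I$. By the two properties above, each $B_t$ with $t\in\mathcal I$ is the tensor product of a matrix on plane $i$ and a matrix on the remaining factors. The matrices on plane $i$ multiply to $(I+F_\ell)\cdots(I+F_1)$. Since $\Omega$ is a product vector and $e_1^\top e_2=0$, it follows that
$$\Omega^\top B_{\mathcal I}\Omega=0.\tag{4}$$

Call an interval $U\subset[1,N]$ a *cut* if it consists of turning steps and (4) holds for every interval $\mathcal I$ with $U\subset\mathcal I\subset[1,N]$. Divide $[1,N]$ into $b$ consecutive *segments* of length $S$. Let $\mathcal G$ be the event that every segment contains a cut. We claim that
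$$\mathbb P(\mathcal G^c)\le b\Big[(1-q^R)^{S/R}+\sum_{r\ge R}rf(r)\Big].\tag{5}$$

A given segment contains no run of $R$ consecutive turning steps with probability at most $(1-q^R)^{S/R}$. Now condition on the types of all $N$ steps, and suppose that the segment has such a run. Let $U$ be the first one. The labels of the turning steps are still independent and have their original distribution.

List all the turning steps in $[1,N]$ in order. Those in an interval $\mathcal I\supset U$ form a contiguous sublist containing $U$. For each $r\in[R,N]$, there are at most $r$ such sublists of length $r$. Lemma 2 applies to each of them, because $2\sqrt N<n$. Except with probability at most $\sum_{r\ge R}rf(r)$, every such sublist has an address that spells $W_\lambda$, and then $U$ is a cut. A union bound over the segments proves (5).

**Step 3: The rank-one terms cannot cross a cut.** Expand the product of the factors $B_t+c_tP$. Group the terms by the first time $t$ and the last time $t'$ at which $P$ is chosen. This gives
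$$A'_{[1,N]}=B_{[1,N]}+\sum_{1\le t\le t'\le N}g_{tt'}\,B_{(t',N]}\,P\,B_{[1,t)},\tag{6}$$
where $g_{tt}=c_t$, and $g_{tt'}=c_tc_{t'}\,\Omega^\top A'_{(t,t')}\Omega$ for $t<t'$. By (3),
$$|g_{tt'}|\le K^{t'-t+1}.\tag{7}$$

For $t<t'$, expanding again gives
$$g_{tt'}=\sum_{j\ge1}\ \sum_{t=t_0<\dots<t_j=t'}\ \prod_{a=0}^jc_{t_a}\prod_{a=1}^j\Omega^\top B_{(t_{a-1},t_a)}\Omega.$$
Suppose that $(t,t')$ contains a cut $U$, and consider one summand. If some $t_a$ lies in $U$, then $c_{t_a}=0$. Otherwise $U$ lies in one of the intervals $(t_{a-1},t_a)$, and the corresponding factor vanishes by (4). Hence $g_{tt'}=0$.

Any $2S-1$ consecutive times in $[1,N]$ contain a whole segment. On $\mathcal G$, the only nonzero terms of the sum in (6) therefore have $t'-t+1\le2S$.

**Step 4: The norm of the product.** Divide $[1,N]$ into consecutive *blocks* of length $T$, and put
$$\Xi=\prod_{\text{blocks }\mathcal I}\|B_{\mathcal I}\|.$$
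By (3), each factor is at least $K^{-T}$.

If $t'-t+1\le2S$, the blocks that meet $[t,t']$ cover at most $2S+2T\le4S$ times. Use (3) and (7) at these times, and submultiplicativity on the other blocks. This gives
$$\|g_{tt'}B_{(t',N]}PB_{[1,t)}\|\le K^{4S}\prod_{\text{other blocks }\mathcal I}\|B_{\mathcal I}\|\le K^{8S}\,\Xi.$$
Also $\|B_{[1,N]}\|\le\Xi$. On $\mathcal G$, equation (6) therefore yields
$$\|A'_{[1,N]}\|\le2N^2K^{8S}\,\Xi.$$
On $\mathcal G^c$, we use $\|A'_{[1,N]}\|\le K^N\le K^{2N}\Xi$. Taking logarithms and expectations, and applying (1), we obtain
$$\gamma'(\lambda)\le\frac1T\mathbb E\ln\|B_{[1,T]}\|+\frac{8\ln K}b+\frac{\ln(2N^2)}N+2\,\mathbb P(\mathcal G^c)\ln K.\tag{8}$$

Couple the two problems by using the same $\hat H_t$ at ordinary steps. With probability at least $1-2qT$, the first $T$ steps are all ordinary, and then $B_{[1,T]}=M_T\otimes I$. Both matrices always have norm in $[K^{-T},K^T]$. Hence
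$$\frac1T\mathbb E\ln\|B_{[1,T]}\|\le\frac1T\mathbb E\ln\|M_T\|+4qT\ln K.\tag{9}$$

**Step 5: The parameters.** The constant $K$ and the function $f$ are already fixed. Choose, in this order:

1. $T$ such that $T^{-1}\mathbb E\ln\|M_T\|\le\gamma(\lambda)+\tau/5$ for all $\lambda\in\Lambda$;
2. a rational $q\in(0,1/2)$ such that $4qT\ln K\le\tau/5$;
3. $b$ such that $8b^{-1}\ln K\le\tau/5$;
4. $R$ such that $2b\ln K\sum_{r\ge R}rf(r)\le\tau/5$;
5. a multiple $S$ of $RT$ such that $N^{-1}\ln(2N^2)+2b(1-q^R)^{S/R}\ln K\le\tau/5$.

Then (5), (8) and (9) give $\gamma'(\lambda)\le\gamma(\lambda)+\tau$ for all $\lambda\in\Lambda$. $\square$

### A.3 Proof of Proposition 2

Write $h_*=h_m$. By Proposition 1, the problem $\operatorname{diag}(h_m,\dots,h_J)\pm\epsilon I$ has escape rate $\phi_\lambda(h_*)$ for every $\lambda\in\Lambda$. This proves the claim if $m=0$.

Otherwise, apply Lemma 3 for $j=m,m-1,\dots,1$ in turn, with $\delta=h_j-h_{j-1}$ and tolerance $\tau/m$. Each $\delta$ is less than $2\epsilon$ by the definition of $m$, and the largest eigenvalue remains $h_J$ throughout. The final problem lies in $\mathcal C(\Sigma,\epsilon)$ and has escape rate at most $\phi_\lambda(h_*)+\tau$. $\square$

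### A.4 Proof of Proposition 3

By assumption, $1-\lambda h_*\ge20\lambda\epsilon>0$. Divide every $A_t$ by $1-\lambda h_*$, keeping the notation $A_t$ and $M_t$. One step now has the form $A=\bar A+Z$, where $Z$ is symmetric and
$$\mathbb EZ=0,\qquad\|Z\|\le\eta:=\frac{\lambda\epsilon}{1-\lambda h_*}\le\frac1{20}.$$
We must show that $\mathbb E\ln\|M_t\|\ge\frac t2\ln(1-\eta^2)$.

Let $V_1$ be the sum of the eigenspaces of $H$ with eigenvalues at most $h_*$. Put $k=\dim V_1$ and $V_2=V_1^\perp$, and write matrices in blocks for this splitting. The matrix $\bar A$ is block diagonal, and the gap above $h_*$ gives
$$\bar A_1\succeq I,\qquad0\preceq\bar A_2\preceq(1-2\eta)I.$$
If $V_2=\{0\}$, all terms involving $V_2$ below are zero. Define $\nu\ge0$ by
$$\nu^2=\mathbb E\|Z_{12}\|_F^2=\mathbb E\|Z_{21}\|_F^2.$$

**Step 1: An invariant cone.** Let $Y:V_1\to V_2$ satisfy $\|Y\|\le1$, and put
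$$\Delta=Z_{11}+Z_{12}Y,\qquad X=\bar A_1+\Delta.$$
Since $\|\binom IY\|\le\sqrt2$, we have $\|\Delta\|\le\sqrt2\eta$. Thus $X$ is invertible, with
$$\|X^{-1}\|\le\frac1{1-\sqrt2\eta}\le1.08,\qquad\|X^{-1}-\bar A_1^{-1}\|\le1.53\,\eta.\tag{10}$$
Define $Y'=(Z_{21}+\bar A_2Y+Z_{22}Y)X^{-1}$, so that
$$A\binom IY=\binom I{Y'}X.$$

For a unit vector $v\in V_1$, let $z_1,z_2$ be the two components of $Z\binom v{Yv}$. Then $|z_1|+|z_2|\le2\eta$, and so
$$|Xv|-|Y'Xv|\ge1-(1-2\eta)-|z_1|-|z_2|\ge0.$$
Hence $\|Y'\|\le1$.

Starting from $Y_0=0$, this defines $X_t$ and $Y_t$ at every step, with $Y_{t-1}$ independent of $Z_t$. The product $X_t\cdots X_1$ is the upper left block of $M_t$. Therefore
$$\ln\|M_t\|\ge\frac1k\sum_{j=1}^t\ln|\det X_j|.\tag{11}$$

**Step 2: The mean size of $Y_t$.** We claim that
$$y_t:=\big(\mathbb E\|Y_t\|_F^2\big)^{1/2}\le\frac\nu{4\eta}\qquad\text{for all }t.\tag{12}$$
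This holds for $t=0$. Assume it for $Y=Y_{t-1}$, and put
$$\tilde Y=\bar A_2Y\bar A_1^{-1},\qquad G=Z_{21}+Z_{22}Y-\tilde Y\Delta.$$
Then $Y_t=\tilde Y+GX^{-1}$ and $\|\tilde Y\|_F\le(1-2\eta)\|Y\|_F$. By Minkowski's inequality,
$$\big(\mathbb E\|G\|_F^2\big)^{1/2}\le\nu+(1+\sqrt2)\eta\,y_{t-1}\le1.61\,\nu.$$

Since $\mathbb E[G\mid Y]=0$, we have $\mathbb E\langle\tilde Y,G\bar A_1^{-1}\rangle_F=0$. Using (10), we obtain
$$2\,\mathbb E\langle\tilde Y,GX^{-1}\rangle_F\le2y_{t-1}(1.61\nu)(1.53\eta)\le1.24\,\nu^2,\qquad\mathbb E\|GX^{-1}\|_F^2\le3.03\,\nu^2.$$
It follows that
$$y_t^2\le(1-2\eta)^2\frac{\nu^2}{16\eta^2}+4.27\,\nu^2=\frac{\nu^2}{16\eta^2}-\Big(\frac{1-\eta}{4\eta}-4.27\Big)\nu^2.$$
Since $(1-\eta)/(4\eta)\ge4.75$, this proves (12).

**Step 3: Noise within $V_1$.** The function $\ln(1+x)+\frac{x^2}{2(1+\eta)^2}$ is concave on $[-\eta,\eta]$, so it lies above its chord. Thus there is a constant $\zeta$ such that, on this interval,
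$$\ln(1+x)\ge\tfrac12\ln(1-\eta^2)+\zeta x+\frac{\eta^2-x^2}{2(1+\eta)^2}.$$
Each row of $Z$ has length at most $\eta$, so
$$\|Z_{11}\|_F^2+\|Z_{12}\|_F^2\le k\eta^2.$$
Also $A_{11}\succeq I+Z_{11}\succ0$. Sum the scalar inequality over the eigenvalues of $Z_{11}$ and use $\mathbb E\operatorname{tr}Z_{11}=0$. This gives
$$\mathbb E\ln\det A_{11}\ge\frac k2\ln(1-\eta^2)+\frac{\nu^2}{2(1+\eta)^2}\ge\frac k2\ln(1-\eta^2)+0.45\,\nu^2.\tag{13}$$

**Step 4: Noise across the gap.** At step $t$, write $Y=Y_{t-1}$, $y=y_{t-1}$ and
$$X_t=A_{11}(I+CY),\qquad C=A_{11}^{-1}Z_{12}.$$
Put $\theta=\eta/(1-\eta)\le1/19$. Then $\|C\|\le\theta$ and $\|A_{11}^{-1}-\bar A_1^{-1}\|\le\theta$. Because $\mathbb EZ_{12}=0$,
$$\|\mathbb EC\|_F=\big\|\mathbb E[(A_{11}^{-1}-\bar A_1^{-1})Z_{12}]\big\|_F\le\theta\nu.$$

For a real square matrix $Q$ with $\|Q\|\le\theta$, we have $|\operatorname{tr}Q^j|\le\theta^{j-2}\|Q\|_F^2$ for $j\ge2$. The power series of the logarithm therefore gives
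$$\ln\det(I+Q)\ge\operatorname{tr}Q-\frac{\|Q\|_F^2}{2(1-\theta)}.$$
Apply this to $Q=CY$. The matrices $C$ and $Y$ are independent, and (12) gives $\theta y\le0.27\,\nu$. Hence
$$\mathbb E\ln\det(I+CY)\ge-\theta\nu y-\frac{\theta^2y^2}{2(1-\theta)}\ge-0.31\,\nu^2.\tag{14}$$

Adding (13) and (14) shows that $\mathbb E\ln\det X_t\ge\frac k2\ln(1-\eta^2)$ at every step. By (11), $\mathbb E\ln\|M_t\|\ge\frac t2\ln(1-\eta^2)$. Restoring the factor $(1-\lambda h_*)^t$ proves the proposition. $\square$
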